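\documentclass[11pt]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\top}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Stief}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fg}{\mathfrak{g}}
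\newcommand{\fs}{\mathfrak{s}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\risk}[2]{\mathcal{R}^{(n)}_{r,t}\big(#1,#2\big)}

\title{Pointwise extrapolation under a multi-index constraint:\\ what an unknown orientation costs away from the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random design regression where the regression function is a sum of $K$ multi-index functions $f_j(\Theta_jx)$, with unknown orientations $\Theta_j$ and unknown anisotropic H\"older links of effective smoothness $\gamma$. The function is estimated at a point $t$ at distance of order $R\ge1$ from the design, given only that each $\Theta_jt$ lies inside the range of $\Theta_jX$. We prove that, uniformly in $t$, the minimax risk is of order $1\wedge(\Lambda/n)^{\gamma/(2\gamma+1)}$ with $\Lambda=R^{2K-2}(R^{2K}+\ln n)$. For the worst known orientation, $\Lambda=R^{2K-2}$. An unknown orientation therefore costs a factor $R^{2K}+\ln n$ in sample size, and consistent extrapolation is possible exactly when $R=o(n^{1/(4K-2)})$. The design region need not be convex, provided its projections of the dimension of the indices are. At bounded distances the optimal rate is also attained when the design is unknown, and for a class of singular designs. As a special case we obtain the upper bounds left open by Serdyukova (2026).
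\end{abstract}

%% =====================================================================
\section{Introduction}\label{sec:intro}
%% =====================================================================

A regression function that is only known to be smooth cannot be estimated where there are no data. Under a structural constraint it sometimes can, and this paper determines how well. We observe
\begin{equation}\label{eq:model}
 Y_i=F(X_i)+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
with random $X_i\in\RR^d$, and we judge an estimator of $F(t)$ by
\[
 \risk{\tilde F}{F}=\big(\EE_F|\tilde F(t)-F(t)|^r\big)^{1/r},\qquad r\ge1.
\]

In the multi-index model $F(x)=f(\Theta x)$, the matrix $\Theta$ has $m$ orthonormal rows and the link $f$ has smoothness $\beta_k$ in its $k$th argument. If $\Theta$ is known, the rate is $n^{-\gamma/(2\gamma+1)}$, where $\gamma^{-1}=\sum_k\beta_k^{-1}$. Extending \citet{LS14}, \citet{S26} proved that an unknown $\Theta$ costs at least a factor $\ln n$ in sample size when $m<d$, and also when $m=d$ and the link is anisotropic. She left matching upper bounds open for $m\ge2$.

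Her assumptions bound the design only from above and allow any $t\in\RR^d$. This invites a wider question. A statistician who knows $\Theta$ needs no observations near $t$: observations with $\Theta X_i$ near $\Theta t$ will do, however far from $t$ they are. This is one of the attractions of dimension reduction, and it is used, for example, to weaken overlap conditions in causal inference \citep{LZG17}. How much of it survives when $\Theta$ is unknown?

We answer this for the additive multi-index model
\begin{equation}\label{eq:additive}
 F(x)=f_1(\Theta_1x)+\cdots+f_K(\Theta_Kx).
\end{equation}
The case $K=1$ is the model above. The case $m=1$ is projection pursuit \citep{FS81}, that is, a network with one hidden layer and unknown activation functions. Let $R$ be one plus the distance from $t$ to the design region. Theorem~\ref{th:main} and Proposition~\ref{prop:known} show that the effective sample size at $t$ is
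\[
 \frac{n}{R^{2K-2}\,(R^{2K}+\ln n)}\quad\text{for unknown orientations},\qquad
 \frac{n}{R^{2K-2}}\quad\text{for the worst known ones}.
\]
In the multi-index model the price is thus $R^2+\ln n$, and the minimax rate does not change up to distance $\sqrt{\ln n}$. The design region only needs to have convex $m$-dimensional projections. In particular, a projection pursuit function observed on any bounded connected open set can be estimated at the optimal rate at every point of its convex hull. Theorem~\ref{th:unknown} treats unknown and singular designs. Proposition~\ref{prop:counter} shows that without the geometric assumptions $F(t)$ need not even be identifiable.

Inside the observation domain, structural adaptation in the white noise model is due to \citet{GL08,GL09}, and \citet{LS14} treat regression with $m=1$, $d=2$. These estimators average the data around $t$. Nonparametric results under covariate shift likewise need design mass near the target \citep{KM21}. Guarantees outside the support have been given for additive models with known coordinates \citep{DM23}, and for models in which the noise enters inside the link \citep{SM25,SSB26}. We know of no earlier minimax rate for extrapolation in \eqref{eq:additive}.

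Several ingredients are borrowed. Comparing two structures through a convolution of their kernels is the idea of \citet{GL08,GL09}. The aggregation of linear estimators built for pairs of convex classes follows \citet{CL04} and \citet{JN20}. That products of differences annihilate sums of ridge functions is classical \citep{BP93}, and such sums with fixed directions are studied on bounded domains by \citet{Boman84}; we need bounds that are uniform as directions collide. Our extrapolation formula is a smoothed relative of Kergin interpolation \citep{Kergin80,MM80}. The exponent $2K-1$ comes from the same cancellation as in super-resolution \citep{DN15} and in finite mixtures \citep{HK18}.

The statements are in Section~\ref{sec:results} and the proofs in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} describes what remains open.

%% =====================================================================
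\section{Setting and results}\label{sec:results}
%% =====================================================================

\paragraph{Function classes.} Let $\bbeta\in(0,\infty)^m$ and $L>0$, and let $l_k$ be the largest integer strictly below $\beta_k$. As in \citet{S26}, $\HH_m(\bbeta,L)$ consists of the functions $f:\RR^m\to\RR$ with the following property for every $k$: the derivatives $\partial_k^lf$, $0\le l\le l_k$, are continuous and bounded by $L$, and $\partial_k^{l_k}f$ is H\"older continuous in the $k$th variable with exponent $\beta_k-l_k$ and constant $L$. We write $\Stief_{m,d}$ for the set of $m\times d$ matrices with orthonormal rows, and
\[
 \gamma^{-1}=\sum_{k=1}^m\beta_k^{-1},\qquad \varphi(u)=\min\big\{1,\,u^{\gamma/(2\gamma+1)}\big\}.
\]
Fix a bounded open set $\Omega\subset\RR^d$, the design region, and a compact convex set $D\subset\conv\Omega$ with nonempty interior. For $t\in\RR^d$ put $R=1+\dist(t,D)$.

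\begin{definition}\label{def:class}
For $\bTheta=(\Theta_1,\ldots,\Theta_K)\in\Stief_{m,d}^K$, let $\FF_{\bTheta}$ be the set of functions \eqref{eq:additive} with $f_j\in\HH_m(\bbeta,L)$. We call $\bTheta$ \emph{admissible at} $t$ if $\Theta_jt\in\Theta_jD$ for all $j$. The class $\FF_K(t)$ is the union of the sets $\FF_{\bTheta}$ over all admissible $\bTheta$.
\end{definition}

Some such condition is unavoidable: if $\Theta_jt$ is outside the support of $\Theta_jX$, then $f_j$ can be changed at $\Theta_jt$ without affecting the data. If $t\in D$, every orientation is admissible, and $\FF_1(t)$ is the class $\FF_{m,d}(\bbeta,L)$ of \citet{S26}. We assume no separation between the $\Theta_j$ and no nondegeneracy of the links, so the orientations need not be estimable.

\paragraph{Assumptions.} The pairs $(X_i,\eps_i)$ are independent copies of $(X,\eps)$, and $\eps$ is centred and independent of $X$.

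\begin{assumption}\label{ass:noise}
For some $\fs,Q,\upsilon>0$, we have $\EE e^{|\eps|/\fs}\le2$, and $\eps$ has a positive density $p$ with
\[
 \int\frac{p(y+u)\,p(y+v)}{p(y)}\dd y\le1+Q|uv|\qquad\text{for }|u|,|v|\le\upsilon.
\]
\end{assumption}

The second condition is taken from \citet{S26} and serves only for lower bounds. Gaussian noise satisfies both.

\begin{assumption}\label{ass:shadow}
The set $\Theta\Omega$ is convex for every $\Theta\in\Stief_{m,d}$.
\end{assumption}

Equivalently, every affine subspace of codimension $m$ that meets $\conv\Omega$ meets $\Omega$. This holds for convex sets, for all connected sets if $m=1$, for spherical shells if $m<d$, and for the $\epsilon$-neighbourhood of the $m$-skeleton of a convex polytope, for any $\epsilon>0$.

\begin{assumption}\label{ass:design}
For some $\fg>0$, we have $|X|\le\fg$ almost surely, and $X$ has a density $g\le\fg$ with $g\ge1/\fg$ on $\Omega$.
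\end{assumption}

Constants $c,C,n_0$ and those implied by $\asymp$ may depend on $d,m,K,\bbeta,L,r,\Omega,D$ and on the constants in the assumptions. They never depend on $n$, on $t$ or on the orientations.

\paragraph{Results.}

\begin{theorem}[Unknown orientation]\label{th:main}
Let $1\le m<d$ and $K\ge1$, and let Assumptions~\ref{ass:noise}--\ref{ass:design} hold. For all $n\ge n_0$ and all $t\in\RR^d$,
\[
 \inf_{\tilde F}\ \sup_{F\in\FF_K(t)}\risk{\tilde F}{F}\ \asymp\ \varphi\Big(\frac{R^{2K-2}\,(R^{2K}+\ln n)}{n}\Big).
\]
In particular, along a sequence of points $t_n$ the minimax risk tends to zero if and only if $R=o(n^{1/(4K-2)})$.
\end{theorem}

The estimator in Theorem~\ref{th:main} uses $g$. The next one does not, and $X$ need not have a density.

\begin{theorem}[Unknown and singular designs]\label{th:unknown}
Let $1\le m\le d$, $K\ge1$, $\kappa=\min\{2Km,d\}$ and $0<\gamma'<\gamma$, and let Assumption~\ref{ass:shadow} hold. Suppose that $\EE\eps^2\le\fs^2$, that $|X|\le\fg$ almost surely, and that
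\begin{equation}\label{eq:proj}
 \PP(OX\in A)\ge\fg^{-1}\operatorname{vol}\{x\in\Omega:Ox\in A\}
\end{equation}
for all $O\in\Stief_{\kappa,d}$ and all Borel sets $A\subset\RR^\kappa$. There is an estimator $\hat F$, not depending on the law of $(X,\eps)$, such that for all $n\ge n_0$ and all $t$ with $\FF_K(t)\neq\emptyset$,
\[
 \sup_{F\in\FF_K(t)}\risk{\hat F}{F}\le C\varphi\Big(\frac{R^{4K-2}\ln n}{n}\Big)+CR^{2K-1}n^{-\gamma'}.
\]
Here $C$ and $n_0$ may also depend on $\gamma'$.
\end{theorem}

\begin{proposition}[Known orientation]\label{prop:known}
Under the conditions of Theorem~\ref{th:main},
\[
 \sup_{\bTheta\text{ admissible at }t}\ \inf_{\tilde F}\ \sup_{F\in\FF_{\bTheta}}\risk{\tilde F}{F}\ \asymp\ \varphi\Big(\frac{R^{2K-2}}{n}\Big).
\]
\end{proposition}

\begin{proposition}[Loss of identifiability]\label{prop:counter}
In each of the following cases there are two functions \eqref{eq:additive}, with links in $\HH_m(\bbeta,L)$, that agree at $X$ almost surely and differ at the origin.
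\begin{enumerate}
\item[(a)] $K=1$, $m=2$, $d=3$, and $X$ is uniform on a certain bounded connected open set that meets every line through the origin.
\item[(b)] $d=2Km$ and $X$ is uniform on the unit sphere.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:bounded}
The last term in Theorem~\ref{th:unknown} can be dropped when $R$ is bounded, by taking $\gamma'=\gamma/(2\gamma+1)$. It can be dropped for all $R$ when $\gamma>1/2$, by taking $\gamma'=1/2$ and noting that $\hat F$ is bounded. Now let $K=1$ and let $\Omega$ be a ball around $t$. Then $(n^{-1}\ln n)^{\gamma/(2\gamma+1)}$ is attained over $\FF_{m,d}(\bbeta,L)$ for all $m\le d$, under any bounded design whose density is bounded below near $t$. So both lower bounds of \citet{S26} are sharp in $n$.
\end{remark}

\begin{remark}[Mechanism]\label{rem:mechanism}
Take $d=2$, $m=1$, and regard the direction towards $t$ as time, so that $F$ is a sum of $K$ travelling waves. The difference of two such functions contains $2K$ waves. If their speeds nearly coincide, they can form a finite difference of order $2K-1$, which grows by a factor $R^{2K-1}$ between the design and $t$. But then both functions are visible in the data, and there is no orientation to search for. An invisible function can hide among polynomially many orientations, but it has only $K$ waves and grows by at most $R^{K-1}$. This is why the two costs add. A union bound over orientations would multiply them.
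\end{remark}

\begin{remark}[Geometry]\label{rem:geometry}
Suppose the design is supported in $\overline\Omega$ and some $\Theta\overline\Omega$ is not convex. Then at some points of $\conv\Omega$ estimation is impossible even with $\Theta$ known. Proposition~\ref{prop:counter}(a) says more: at the origin every known orientation allows the rate $n^{-\gamma/(2\gamma+1)}$, by Proposition~\ref{prop:known} applied to a ball, and yet no consistent estimator exists.

If $d>2Km$, condition \eqref{eq:proj} holds for the uniform law on the unit sphere, with $\Omega$ the open ball. It also holds for the uniform law on the $\kappa$-skeleton of a convex polytope with interior $\Omega$, because $O$ is a contraction that maps the skeleton onto $O\overline\Omega$. The design in Proposition~\ref{prop:counter}(b) satisfies \eqref{eq:proj} with $2Km-1$ in place of $\kappa$. Hence $2Km$ cannot be lowered.
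\end{remark}

%% =====================================================================
\section{Proofs}\label{sec:proofs}
%% =====================================================================

\subsection{Three general bounds}

The first lemma is a version of the bound of \citet{KLP08} used by \citet{S26}.

\begin{lemma}\label{lem:lower}
Let Assumption~\ref{ass:noise} hold. Let $F_0$ and $F_0+G_j$, $1\le j\le N$, belong to a class $\FF$. Suppose that $G_j(t)=\Delta>0$ and $|G_j(X)|\le\upsilon$ almost surely for all $j$, and that
\[
 N^{-2}\sum_{i,j}\exp\big\{nQ\,\EE|G_i(X)G_j(X)|\big\}\le3.
\]
Then the minimax risk over $\FF$ is at least $\Delta/16$.
\end{lemma}

\begin{proof}
Let $Z$ be the average of the $N$ likelihood ratios with respect to $F_0$. Assumption~\ref{ass:noise} gives $\EE_{F_0}Z^2\le3$. For any test of $F_0$ against the mixture, the two error probabilities sum to at least
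\[
 \EE_{F_0}\min\{Z,1\}\ge\EE_{F_0}\frac{Z}{1+Z}\ge\frac{1}{\EE_{F_0}Z(1+Z)}\ge\frac14,
\]
by the Cauchy--Schwarz inequality. So under one of the hypotheses the estimator errs by at least $\Delta/2$ with probability at least $1/8$.
\end{proof}

Say that a family $\cK\subset L_2(\RR^d)$ has \emph{scale} $\Sigma$ if its elements have norm at most $C\Sigma$ and, for every $u\in(0,1]$, it can be covered by $(2/u)^C$ balls of radius $u\Sigma$. A single function of norm at most $C\Sigma$ is such a family. Up to a change of $C$, the property is preserved by passing to subsets, by a fixed translation, by multiplication with a fixed indicator, and by forming sums or differences of two families. It is also preserved by certain convolutions. For an integrable $\phi$ on $\RR^s$ and $B\in\RR^{d\times s}$, let $\phi_B$ be the image of the measure $\phi(z)\dd z$ under $z\mapsto Bz$.

\begin{lemma}\label{lem:entropy}
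Fix a compactly supported integrable $\phi$ whose Fourier transform satisfies $|\hat\phi(v)|\le C/(1+|v|)$. If $\cK$ has scale $\Sigma$, then so has $\{\Psi*\phi_B:\Psi\in\cK,\ B\in\RR^{d\times s}\}$.
\end{lemma}

\begin{proof}
Convolution with $\phi_B$ has norm at most $\|\phi\|_1$ on $L_2$. After replacing $\cK$ by a net, it therefore suffices to treat one function $\Psi\ne0$. Let $\mathsf Q$ be the probability measure with density proportional to $|\hat\Psi|^2$. By Plancherel's theorem,
\[
 \|\Psi*\phi_B-\Psi*\phi_{B'}\|_2=\|\Psi\|_2\,\big\|\hat\phi(B^\T\cdot)-\hat\phi(B'^\T\cdot)\big\|_{L_2(\mathsf Q)}.
\]
Let $[v]$ denote $v$ with each coordinate clipped to $[-1/u,1/u]$. The decay of $\hat\phi$ gives $|\hat\phi(v)-\hat\phi([v])|\le Cu$. The functions $\xi\mapsto[b^\T\xi]$, $b\in\RR^d$, are bounded by $1/u$ and form a VC-subgraph class whose index is bounded in terms of $d$. For any $\mathsf Q$ they are therefore covered by $(2/u)^C$ balls of radius $u$ in $L_2(\mathsf Q)$ \citep[Theorem~2.6.7]{VW96}. Apply this to each column of $B$ and use that $\hat\phi$ is Lipschitz.
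\end{proof}

For a bounded function $\Psi$ vanishing outside $\Omega$, set
\[
 \hat T(\Psi)=\frac1n\sum_{i=1}^n\frac{Y_i\Psi(X_i)}{g(X_i)},\qquad Z_n(\Psi)=\hat T(\Psi)-\int\Psi F.
\]

\begin{lemma}\label{lem:chain}
Let Assumptions~\ref{ass:noise} and~\ref{ass:design} hold and let $\|F\|_\infty\le KL$. Let $\cK$ consist of at most $n^C$ functions vanishing outside $\Omega$, with $\|\Psi\|_2\le C\sigma$ and $\|\Psi\|_\infty\le H$. Then
\[
 \Big(\EE\max_{\Psi\in\cK}|Z_n(\Psi)|^r\Big)^{1/r}\le C\sigma\sqrt{\frac{\ln A}{n}}+\frac{CH\ln^2n}{n}
\]
with $A=n$. If $\cK$ has scale $\Sigma\ge\sigma$, the bound also holds with $A=2\Sigma/\sigma$.
\end{lemma}

\begin{proof}
For $k\ge2$ we have $\EE|Y\Psi(X)/g(X)|^k\le k!\,C^k\|\Psi\|_2^2\|\Psi\|_\infty^{k-2}$. Consider $N$ functions with $L_2$ norms at most $\sigma'$ and sup-norms at most $2H$. By Bernstein's inequality, the maximum of $|Z_n|$ over them has $L_r$ norm at most
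\[
 C\sigma'\sqrt{\ln(2N)/n}+CH\ln(2N)/n.
\]
This gives the first claim. For the second, chain through nets of $\cK$ with radii $2^{-i}\sigma$, $0\le i\le\lceil\log_2n\rceil$, and then to $\cK$ itself. At level $i$ we have $\sigma'\le C2^{-i}\sigma$ and $\ln(2N)\le C\min\{i+\ln A,\ln n\}$. In the last step $\sigma'\le\sigma/n$ and $\ln(2N)\le C\ln n$. Summing over the levels finishes the proof.
\end{proof}

\subsection{Common construction}\label{sec:construction}

For a compactly supported signed measure $\nu$, let $\|\nu\|_1$ be its total variation, and write
\[
 \ip{\nu}{G}=\int G\dd\nu,\qquad \nu G(x)=\int G(x+y)\,\nu(\mathrm dy).
\]
Thus $\ip{\mu*\nu}{G}=\ip{\mu}{\nu G}$. Integrable functions are identified with measures, and $\delta_x$ is the unit mass at $x$.

A \emph{configuration} is a family $V=(\Theta_j,x_j)_{j\in J}$ with $|J|\le2K$, $\Theta_j\in\Stief_{m,d}$, $x_j\in D$ and $x_j-t\in E_j:=\ker\Theta_j$. Admissibility means exactly that such points $x_j$ exist. Let $\FF_V$ be the set of sums $\sum_{j\in J}f_j(\Theta_jx)$ with $f_j\in\HH_m(\bbeta,L)$. Let $\cI_V$ be the space of sums $G=\sum_{j\in J}G_j$, where $G_j$ is bounded, continuous and invariant under translations by $E_j$. Let $\|G\|_V$ be the infimum of $\sum_j\|G_j\|_\infty$ over such representations. The map $G\mapsto\nu G$ preserves $\cI_V$, and $\|\nu G\|_V\le\|\nu\|_1\|G\|_V$.

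Fix a compact neighbourhood $D'\subset\conv\Omega$ of $D$ and a constant $\eta\in(0,1/2]$. The measures $\mu_I$ and $\nu_{I,\tau}$ below are supported within $O(\eta)$ of $D$. They will be convolved with at most three smoothing measures, each supported within $O(\eta)$ of the origin. We take $\eta$ so small that all these convolutions are supported in $D'$.

\paragraph{Extrapolation.} Let $\chi_0$ be smooth and monotone, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi(\tau)=\chi_0(R(1-\tau)/\eta)$. For nonempty $I\subset J$ define a measure $\mu_I$ by
\[
 \ip{\mu_I}{G}=-\int_{\RR_+^I}\chi^{(|I|)}\Big(\sum_{j\in I}s_j\Big)\,G\Big(t+\sum_{j\in I}s_j(x_j-t)\Big)\dd s.
\]
Let $\omega$ be uniform on the probability simplex in $\RR^I$, let $x_\omega=\sum_{j\in I}\omega_jx_j\in D$, and let $\nu_{I,\tau}$ be the law of $t+\tau(x_\omega-t)$. With $k=|I|$, the substitution $s=\tau\omega$ gives
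\begin{equation}\label{eq:polar}
 \mu_I=\int_{1-\eta/R}^1a_k(\tau)\,\nu_{I,\tau}\dd\tau,\qquad
 a_k(\tau)=-\frac{\chi^{(k)}(\tau)\,\tau^{k-1}}{(k-1)!},\qquad \int|a_k|\le CR^{k-1}.
\end{equation}

\begin{lemma}\label{lem:extra}
The measure $\mu_V=\sum_{\emptyset\ne I\subset J}\mu_I$ satisfies $\|\mu_V\|_1\le CR^{|J|-1}$ and $\ip{\mu_V}{G}=G(t)$ for all $G\in\cI_V$.
\end{lemma}

\begin{proof}
The norm bound follows from \eqref{eq:polar}. If $G$ is $E_i$-invariant, then $G(t+\sum_js_j(x_j-t))$ does not depend on $s_i$. Integrating in $s_i$ gives $\ip{\mu_{\{i\}}}{G}=G(t)$, and $\ip{\mu_{I\cup\{i\}}}{G}=-\ip{\mu_I}{G}$ for every nonempty $I$ not containing $i$.
\end{proof}

\paragraph{Smoothing.} Let $w$ be smooth and supported in $[-\eta,\eta]$, with $\int w=1$ and vanishing moments of orders $1,\ldots,\max_kl_k$. For $\lambda\in(0,1]$ put $h_k=\lambda^{1/\beta_k}$ if $k\le m$ and $h_k=1$ if $k>m$. Complete the rows of $\Theta$ to an orthonormal basis $\theta_1,\ldots,\theta_d$, and let
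\[
 S_{\Theta,\lambda}(x)=\prod_{k=1}^dh_k^{-1}w(\theta_k^\T x/h_k).
\]
Define $S_{V,\lambda}$ by requiring that $\delta_0-S_{V,\lambda}$ be the convolution of the measures $\delta_0-S_{\Theta_j,\lambda}$, $j\in J$. Taylor's formula, applied to one coordinate at a time, shows that $S_{\Theta_j,\lambda}$ changes $f_j(\Theta_j\cdot)$ by at most $C\lambda$. Since convolutions commute,
\begin{equation}\label{eq:smooth}
 \|S_{V,\lambda}\|_1\le C,\qquad \|S_{V,\lambda}\|_\infty+\|S_{V,\lambda}\|_2^2\le C\lambda^{-1/\gamma},\qquad
 \|F-S_{V,\lambda}F\|_V\le C\lambda\quad(F\in\FF_V).
\end{equation}

\paragraph{Transport into $\Omega$.} For an integer $M$ and $v\in\RR^d$, let $A_{v,0}=\delta_0$. For $1\le l\le M$, let $A_{v,l}$ be the law of $sv$ with $s$ uniform on $[(l-1)/M,l/M]$.

\begin{lemma}\label{lem:transport}
Under Assumption~\ref{ass:shadow} there are $\varrho>0$ and $M$ with the following property. For every $x\in D'$ and all subspaces $E_1,\ldots,E_{2K}$ of codimension $m$, there is a signed measure $\zeta$ such that:
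\begin{enumerate}
\item[(i)] $\zeta G=G$ for every continuous $G$ that is invariant under one of the $E_j$;
\item[(ii)] $x+\supp\zeta$ is at distance at least $2\varrho$ from $\RR^d\setminus\Omega$;
\item[(iii)] $\zeta$ is a sum of at most $C$ terms, each equal up to sign to a convolution of at most $2K$ measures $A_{v,l}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D_0=D'$, and suppose that a compact set $D_{j-1}\subset\conv\Omega$ has been defined. Every affine subspace of codimension $m$ that meets $D_{j-1}$ meets $\Omega$. These subspaces form a compact family and $\Omega$ is open, so all of them meet one compact set $\Omega_j\subset\Omega$. Let $D_j=\conv(D_{j-1}\cup\Omega_j)$. Let $3\varrho$ be the distance from $\Omega_1\cup\cdots\cup\Omega_{2K}$ to $\RR^d\setminus\Omega$, and take $M\ge2K\operatorname{diam}(D_{2K})/\varrho$.

A \emph{packet of order $j$} is a convolution $\pi$ of $j$ measures $A_{v_i,l_i-1}-A_{v_i,l_i}$ with $v_i\in E_i$, $i=1,\ldots,j$, such that $x+\supp\pi$ lies within $j\varrho/(2K)$ of some point of $D_j$, called its centre. Thus $\delta_0$ is a packet of order $0$. Given a packet $\pi$ of order $j-1$ with centre $y$, choose $v\in E_j$ with $y+v\in\Omega_j$ and write
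\[
 \pi=\pi*A_{v,M}+\sum_{l=1}^M\pi*(A_{v,l-1}-A_{v,l}).
\]
We have $|v|/M\le\varrho/(2K)$. So the support of the first term, shifted by $x$, lies within $\varrho$ of $y+v$. The other terms are packets of order $j$, with centres $y+(l-1)v/M\in D_j$.

Start from $\delta_0$, perform $2K$ rounds of this decomposition, and let $\zeta$ be the sum of all the first terms. Then (ii) and (iii) hold, and $\delta_0-\zeta$ is a sum of packets of order $2K$. For every $j$, such a packet has a factor of total mass zero supported in $E_j$, so it annihilates $E_j$-invariant functions. This gives (i).
\end{proof}

Fix a finite Borel partition $(\Gamma_a)$ of $D'$ into sets of diameter at most $\varrho$. Given a configuration $V$, let $\zeta_a$ be the measure of Lemma~\ref{lem:transport} for a point of $\Gamma_a$ and the subspaces of $V$, repeated if there are fewer than $2K$. For $\Psi$ supported in $D'$ put
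\[
 \cT_V\Psi=\sum_a\zeta_a*(\mathbf 1_{\Gamma_a}\Psi).
\]
The linear map $\cT_V$ has norm at most $C$ on $L_1$, $L_2$ and $L_\infty$. The function $\cT_V\Psi$ is supported at distance at least $\varrho$ from $\RR^d\setminus\Omega$, and
\begin{equation}\label{eq:transport}
 \ip{\cT_V\Psi}{G}=\ip{\Psi}{G},\qquad G\in\cI_V.
\end{equation}
In particular, let $\Psi_V=\cT_V(\mu_V*S_{V,\lambda})$. For $F\in\FF_V$ we have $\ip{\Psi_V}{F}=S_{V,\lambda}F(t)$. Therefore
\begin{equation}\label{eq:oracle}
 \sup_{F\in\FF_V}|\ip{\Psi_V}{F}-F(t)|\le C\lambda,\qquad
 \|\Psi_V\|_s\le CR^{|J|-1}\lambda^{-(1-1/s)/\gamma},\quad s=1,2,\infty.
\end{equation}

\paragraph{Aggregation.} In the upper bounds of both theorems we may assume $R^{4K-2}\le n$, since otherwise the zero estimator suffices. The links are uniformly H\"older continuous and $|t|\le C\sqrt n$. So a net of polynomially small mesh in the set of configurations with $K$ components gives a set $\cG$ with $|\cG|\le n^C$ and the following property. For every $F\in\FF_K(t)$ there are $V\in\cG$ and $F^\circ\in\FF_V$ such that
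\begin{equation}\label{eq:grid}
 |F-F^\circ|\le Cn^{-2}\quad\text{on }\{x:|x|\le\fg\}\cup\Omega\cup\{t\}.
\end{equation}
Given a symmetric array of statistics $(\hat T_{V,V'})_{V,V'\in\cG}$, let $\hat F(t)$ be $\min_V\max_{V'}\hat T_{V,V'}$, clipped to $[-KL,KL]$. By symmetry, the min-max lies between the smallest and the largest entry of any row. Hence
\begin{equation}\label{eq:minmax}
 |\hat F(t)-F(t)|\le\max_{V'\in\cG}|\hat T_{V,V'}-F(t)|\qquad\text{for every }V\in\cG.
\end{equation}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof-main}

\paragraph{Lower bound.} Let $D$ contain a closed ball of radius $2\rho$. Moving its centre by $\rho$ away from $t$, we obtain a point $x_0$ such that the ball of radius $\rho$ around $x_0$ lies in $D$ and
\[
 t-x_0=\ell e,\qquad |e|=1,\qquad \ell\ge\rho,\qquad \ell\asymp R.
\]
Choose orthonormal vectors $o_1,\ldots,o_m$ orthogonal to $e$. Use the coordinates $z_k=o_k^\T(x-x_0)$ and $y=e^\T(x-x_0)/\ell$. At $t$ we have $z=0$ and $y=1$, whereas $|y|\le C/R$ on the support of the design.

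Let $W$ be smooth and supported in $(-1/2,1/2)^m$, with $W(0)=1$. For $\lambda\le1$, $h_k=\lambda^{1/\beta_k}$ and $|a|\le\rho$, set
\[
 W_{a,b}(x)=c_0\lambda\,W\Big(\frac{z_1+ay-b}{h_1},\frac{z_2}{h_2},\ldots,\frac{z_m}{h_m}\Big).
\]
This is a multi-index function. The rows of its matrix are $o_2,\ldots,o_m$ and the normalization of $o_1+ae/\ell$, a vector with length in $[1,\sqrt2]$. The matrix is admissible, because it takes the same value at $t$ and at $x_0+ao_1\in D$. Since $\lambda h_k^{-\beta_k}=1$, the link belongs to $\HH_m(\bbeta,4^{-K}L)$ if the constant $c_0$ is small.

For $0\le q\le2K-1$, $|b|\le\rho/2$ and $2Kh_1\le\rho/2$, let
\[
 G_{b,q}=\sum_{i=0}^q(-1)^i\binom qi\,W_{b+ih_1,\,b}.
\]
In the $i$th term the first argument of $W$ is $(z_1+by-b)/h_1+iy$. At $t$ it equals $i$, so only the term $i=0$ survives. In general the sum is a $q$th difference with step $y$, so $|G_{b,q}(X)|\le C\lambda R^{-q}$. Each term is supported on a set of probability at most $C\prod_kh_k=C\lambda^{1/\gamma}$. Thus
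\begin{equation}\label{eq:diff}
 G_{b,q}(t)=c_0\lambda,\qquad |G_{b,q}(X)|\le C\lambda R^{-q},\qquad \EE G_{b,q}^2(X)\le C\lambda^{2+1/\gamma}R^{-2q}.
\end{equation}

\noindent\emph{The term $R^{4K-2}$.} Take $q=2K-1$ and $\lambda=c_1\varphi(R^{4K-2}/n)$. Separating even and odd $i$ writes $G_{0,q}$ as a difference of two elements of $\FF_K(t)$. By \eqref{eq:diff}, $n\EE G_{0,q}^2(X)\le Cc_1^2$. For small $c_1$, Lemma~\ref{lem:lower} with $N=1$ gives the lower bound $c\varphi(R^{4K-2}/n)$.

\smallskip
\noindent\emph{The term $R^{2K-2}\ln n$.} It remains to consider $R^{2K}\le\ln n$. Take $\lambda=c_1\varphi(R^{2K-2}\ln n/n)$ with $c_1\le1$. Then $h_1\le n^{-c}$, where $c$ does not depend on $c_1$. Let
\[
 N=\lceil h_1^{-1/2}\rceil,\qquad F_0=0,\qquad G_j=G_{j\rho/(2N),\,K-1}\in\FF_K(t),\quad 1\le j\le N.
\]
By \eqref{eq:diff}, $nQ\EE G_j^2(X)\le Cc_1^2\ln n$. So for small $c_1$ the diagonal terms contribute at most $1$ to the sum in Lemma~\ref{lem:lower}.

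If $i\ne j$ and $n$ is large, any slope $a$ occurring in $G_i$ differs by at least $\rho/(4N)$ from any slope $a'$ occurring in $G_j$. In the Euclidean coordinates $(z_1,\ell y)$, the two corresponding strips intersect in area $\ell h_1^2/|a-a'|$. Hence the supports of $G_i$ and $G_j$ intersect in a set of probability at most $CRNh_1\lambda^{1/\gamma}$, and
\[
 n\,\EE|G_i(X)G_j(X)|\le CRNh_1\ln n\le Cn^{-c/2}\ln^2n .
\]
For $n\ge n_0$ the off-diagonal terms contribute at most $2$. Lemma~\ref{lem:lower} gives the lower bound $c\varphi(R^{2K-2}\ln n/n)$.

\paragraph{The estimator.} Let $\Lambda=R^{2K-2}(R^{2K}+\ln n)$. We may assume $\Lambda\le n$. Put
\[
 \lambda=\varphi(\Lambda/n),\qquad \sigma=\lambda^{-1/(2\gamma)},\qquad\text{so that}\qquad \sigma\sqrt{\Lambda/n}=\lambda,\quad \sigma^2\le n^{1/(2\gamma+1)}.
\]
For $V,V'\in\cG$, let $U$ be their union, indexed by $J\cup J'$ with $J=\{1,\ldots,K\}$ and $J'=\{K+1,\ldots,2K\}$. Call $I\subset J\cup J'$ \emph{mixed} if it meets both $J$ and $J'$. Write $\mu=\mu_V$, $\mu'=\mu_{V'}$ and $\tilde\mu=\sum_{I\text{ mixed}}\mu_I$, so that $\mu_U=\mu+\mu'+\tilde\mu$. Lemma~\ref{lem:extra}, applied to $V$ and to $U$, gives
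\begin{equation}\label{eq:annihilate}
 \ip{\mu}{G}=G(t),\qquad \ip{\mu'+\tilde\mu}{G}=0,\qquad G\in\cI_V.
\end{equation}

Let $l_*=\lceil(K-1)\log_2R\rceil$, $S_l=S_{V,2^{-l}\lambda}$ and $P_l=S_l-S_{l-1}$. Define $S_l'$ and $P_l'$ in the same way from $V'$. Let $\bar x$ be the mean of $x_1,\ldots,x_{2K}$, and let $N_l$ be the image of $\prod_{j=1}^{2K}w(z_j)\dd z$ under the map $z\mapsto2^{-l/K}\sum_jz_j(x_j-\bar x)$. Set
\begin{equation}\label{eq:kernel}
\begin{split}
 \Psi_{V,V'}={}&\mu*S_0+\mu'*S_0'+\tilde\mu*S_0*S_0'\\
 &+\sum_{l=1}^{l_*}(\delta_0-N_l)*\big[(\mu+\tilde\mu)*P_l*S_0'+(\mu'+\tilde\mu)*P_l'*S_0\big].
\end{split}
\end{equation}
For $K=1$ the second line is absent. For $K\ge2$ it prevents $\mu$ and $\mu'$ from amplifying the smoothing bias. The kernel is symmetric in $V$ and $V'$. Choose one map $\cT_U$ for each unordered pair, put $\hat T_{V,V'}=\hat T(\cT_U\Psi_{V,V'})$, and aggregate as in Section~\ref{sec:construction}.

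\paragraph{Bias.} We first show that
\begin{equation}\label{eq:soft}
 |\ip{\mu'}{N_lG}|\le C\,2^{l(K-1)/K}\|G\|_V,\qquad G\in\cI_V.
\end{equation}
It is enough to consider an $E_i$-invariant $G$ with $i\in J$, and a term $\mu_I$ with $I\subset J'$ and $k=|I|\le K$. Since $t-x_i\in E_i$,
\[
 N_lG\big(t+\tau(x_\omega-t)\big)=N_lG\big(x_i+\tau(x_\omega-x_i)\big).
\]
Write $x_\omega-x_i=\sum_jc_j(x_j-\bar x)$ with $|c_j|\le1$. The last expression equals
\[
 \int G\Big(x_i+2^{-l/K}\sum_jz_j(x_j-\bar x)\Big)\prod_jw\big(z_j-2^{l/K}\tau c_j\big)\dd z.
\]
Its derivatives in $\tau$ of order at most $K-1$ are bounded by $C2^{l(K-1)/K}\|G\|_\infty$. Integrate by parts $k-1$ times in \eqref{eq:polar} and use $\int|\chi'|=1$. This proves \eqref{eq:soft}.

Now let $F\in\FF_V$ and $G_l=P_lS_0'F$, so that $\|G_l\|_V\le C2^{-l}\lambda$ by \eqref{eq:smooth}. By \eqref{eq:annihilate}, on $\cI_V$ the measures $\tilde\mu$, $\mu+\tilde\mu$ and $\mu'+\tilde\mu$ act as $-\mu'$, $\delta_t-\mu'$ and $0$, respectively. Since $S_0+\sum_lP_l=S_{l_*}$, we get
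\[
 \ip{\Psi_{V,V'}}{F}=S_0F(t)+\ip{\mu'}{S_0'(F-S_{l_*}F)}+\sum_{l=1}^{l_*}\big[(G_l-N_lG_l)(t)+\ip{\mu'}{N_lG_l}\big].
\]
The first term is $F(t)+O(\lambda)$. The second is $O(R^{K-1}2^{-l_*}\lambda)=O(\lambda)$. By \eqref{eq:soft}, the $l$th summand is $O(2^{-l/K}\lambda)$. By \eqref{eq:transport}, applying $\cT_U$ changes nothing.

From now on let $F\in\FF_K(t)$ be arbitrary, and fix $V$ as in \eqref{eq:grid}. The bound just proved applies to $F^\circ$, and $\|\cT_U\Psi_{V,V'}\|_1\le CR^{2K-1}(1+l_*)\le Cn$. Therefore
\begin{equation}\label{eq:bias}
 \max_{V'\in\cG}\big|\EE_F\hat T_{V,V'}-F(t)\big|\le C\lambda+C/n\le C\lambda.
\end{equation}

\paragraph{Stochastic term.} By \eqref{eq:polar} and \eqref{eq:kernel},
\[
 \Psi_{V,V'}=\Psi^\flat+\sum_{I\text{ mixed}}\ \sum_{l=0}^{l_*}\int a_{|I|}(\tau)\,\Psi_{I,l,\tau}\dd\tau,
\]
where $\Psi^\flat$ collects the terms containing $\mu$ or $\mu'$, and
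\[
 \Psi_{I,0,\tau}=\nu_{I,\tau}*S_0*S_0',\qquad
 \Psi_{I,l,\tau}=\nu_{I,\tau}*(\delta_0-N_l)*(P_l*S_0'+P_l'*S_0),\quad l\ge1.
\]
We examine each piece as $V'$ runs through $\cG$, with $V$ fixed.

\smallskip
\noindent\emph{(i) The unmixed piece.} The Fourier transform $\hat S_l(\xi)$ is a fixed polynomial in the bounded quantities $\hat w(h_k\theta_k^\T\xi)$. Each $h_k$ is monotone in $l$, so each of these quantities has total variation in $l$ at most $\int|\hat w'|$. Hence $\sum_l|\hat P_l(\xi)|\le C$ for all $\xi$, and likewise for $P_l'$. Plancherel's theorem and \eqref{eq:smooth} give
\[
 \|\Psi^\flat\|_2\le CR^{K-1}\sigma,\qquad \|\Psi^\flat\|_\infty\le CR^{K-1}(1+l_*)\sigma^2.
\]

\noindent\emph{(ii) Size of the mixed pieces.} Every term contains $S_0$ or $S_0'$. Hence $\|\Psi_{I,l,\tau}\|_2\le C\sigma$ and $\|\Psi_{I,l,\tau}\|_\infty\le C\sigma^2$. For $|I|=2K$ there is a better bound. Let $\Delta(\xi)=\max_{i,j}|\xi^\T(x_i-x_j)|$. The indicator of a simplex has bounded variation, so its Fourier transform is $O(1/(1+|v|))$. Since $\tau\ge1/2$,
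\[
 |\hat\nu_{I,\tau}(\xi)|\le\frac{C}{1+\Delta(\xi)},\qquad\text{while}\qquad |1-\hat N_l(\xi)|\le C2^{-l/K}\Delta(\xi).
\]
Therefore $\|\Psi_{I,l,\tau}\|_2\le C2^{-l/K}\sigma$ when $|I|=2K$.

\smallskip
\noindent\emph{(iii) Entropy of the mixed pieces.} Fix $I$, $l$ and $\tau$, and pick $i\in I\cap J$. Then $\nu_{I,\tau}$ is a linear image of the uniform law on a standard simplex, translated by $t+\tau(x_i-t)$. The essential point is that this translation does not depend on $V'$.

The measures $S_{\Theta,\lambda'}$ with $\lambda'\le1$, $N_l$ and $A_{v,l'}$ are also of the form $\phi_B$. Here $\phi$ ranges over a fixed finite set of functions that satisfy the condition of Lemma~\ref{lem:entropy}. The functions $S_0$ and $P_l$ do not depend on $V'$ and have $L_2$ norm at most $C2^{l/(2\gamma)}\sigma$. By Lemma~\ref{lem:transport}(iii), $\cT_U\Psi_{I,l,\tau}$ is obtained from them by a bounded number of operations that preserve scale. Hence $\{\cT_U\Psi_{I,l,\tau}:V'\in\cG\}$ has scale $2^{l/(2\gamma)}\sigma$.

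\smallskip
\noindent\emph{Conclusion.} Apply Lemma~\ref{lem:chain} with $A=n$ to the unmixed piece, and with $\ln A\le C(l+1)$ to the mixed pieces. Minkowski's inequality and \eqref{eq:polar} bound the $L_r$ norm of $\max_{V'}|Z_n(\cT_U\Psi_{V,V'})|$ by
\[
 \frac{C\sigma}{\sqrt n}\Big[R^{K-1}\sqrt{\ln n}+R^{2K-2}(1+l_*)^{3/2}+R^{2K-1}\sum_{l\ge0}2^{-l/K}\sqrt{l+1}\Big]+\frac{CR^{2K-1}\sigma^2\ln^3n}{n}.
\]
We have $(1+l_*)^{3/2}\le CR$ and $\sigma\ln^3n\le C\sqrt n$. So the bound is at most $C\sigma\sqrt{\Lambda/n}=C\lambda$. Together with \eqref{eq:minmax} and \eqref{eq:bias}, this proves the upper bound.\qed

\subsection{Proof of Theorem~\ref{th:unknown}}

We may assume $R^{4K-2}\ln n\le n$. Put $\lambda=\varphi(R^{4K-2}\ln n/n)$ and $\bar\lambda=\lambda+R^{2K-1}n^{-\gamma'}$.

\paragraph{The estimator.} Split the sample into $B$ blocks of size $N=\lfloor n/B\rfloor$, where $B$ is the least odd integer with $B\ge8\ln(|\cG|n^r)$. Thus $B\asymp\ln n$. For $V,V'\in\cG$ with union $U$, and for each block, choose weights $\alpha\in\RR^N$ that minimize
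\[
 \Phi(\alpha)=\Big(\sup_{F\in\FF_U}\Big|\sum_i\alpha_iF(X_i)-F(t)\Big|^2+|\alpha|^2\Big)^{1/2}.
\]
These are minimax linear weights, as in \citet{Donoho94}. The minimizer is unique, hence a measurable function of the design. Let $\hat T_{V,V'}$ be the median over the blocks of $\sum_i\alpha_iY_i$, and aggregate as before.

\paragraph{Existence of good weights.} We show that
\begin{equation}\label{eq:weights}
 \EE\min_\alpha\Phi(\alpha)\le C\bar\lambda.
\end{equation}
For this purpose the weights may depend on the design law and on auxiliary randomness.

Choose $O\in\Stief_{\kappa,d}$ whose row space contains the rows of all the matrices in $U$. Every $F\in\FF_U$ is then a function of $Ox$. By \eqref{eq:proj} and disintegration, we can extend the $X_i$ to i.i.d.\ triples $(X_i,\iota_i,\tilde X_i)$ with $\iota_i\in\{0,1\}$ such that
\[
 \PP(\iota_i=1,\ \tilde X_i\in A)=\fg^{-1}\operatorname{vol}(A\cap\Omega),\qquad O\tilde X_i=OX_i\ \text{ on }\{\iota_i=1\}.
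\]
Fix an integer $s$ with $s(1-\gamma'/\gamma)\ge2$. Form $s$ disjoint groups of size $N'=\lfloor N/s\rfloor$ within the block, and give weight zero to any remaining points. Let $S^\circ$ be the kernel $S_{U,n^{-\gamma'}}$, built from a function $w$ with support so small that $S^\circ$ is supported within $\varrho/(2s)$ of the origin. It satisfies \eqref{eq:smooth} with different constants.

Start from $\Psi_1=\Psi_U$, the kernel in \eqref{eq:oracle}. For $a=1,\ldots,s$, with $i$ running through group $a$, define
\[
 \alpha_i=\frac{\fg\,\iota_i\Psi_a(\tilde X_i)}{N'},\qquad
 \pi_a=\Psi_a-\sum_i\alpha_i\delta_{\tilde X_i},\qquad
 \Psi_{a+1}=\pi_a*S^\circ.
\]
Each group thus corrects the sampling error of the previous one, much as in the higher order estimators of \citet{RLTV08}. All the $\Psi_a$ are supported in $\Omega$. Given the earlier groups, $\pi_a$ is an average of $N'$ independent centred terms. Consequently
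\begin{gather*}
 \EE\|\pi_a\|_1\le2\,\EE\|\Psi_a\|_1,\qquad \|\Psi_{a+1}\|_1\le C\|\pi_a\|_1,\qquad
 \EE\sum_{i\in\text{group }a}\alpha_i^2=\frac{\fg}{N'}\,\EE\|\Psi_a\|_2^2,\\
 \EE\|\Psi_{a+1}\|_2^2\le\frac{\fg\|S^\circ\|_2^2}{N'}\,\EE\|\Psi_a\|_2^2\le Cn^{\gamma'/\gamma-1}\ln n\ \EE\|\Psi_a\|_2^2.
\end{gather*}
By \eqref{eq:oracle}, $\|\Psi_1\|_1\le CR^{2K-1}$ and $\|\Psi_1\|_2^2/N'\le C\lambda^2$. It follows that $\EE\|\pi_a\|_1\le CR^{2K-1}$ and $\EE|\alpha|^2\le C\lambda^2$. By the choice of $s$, also $\EE\|\Psi_{s+1}\|_2^2\le C\lambda^2$.

For $F\in\FF_U$ we have $\ip{\pi_a}{F}=\ip{\Psi_{a+1}}{F}+\ip{\pi_a}{F-S^\circ F}$. Moreover $F(\tilde X_i)=F(X_i)$ whenever $\alpha_i\ne0$. Summing over $a$ gives, uniformly over $\FF_U$,
\[
 \Big|\ip{\Psi_1}{F}-\sum_i\alpha_iF(X_i)\Big|\le C\|\Psi_{s+1}\|_2+Cn^{-\gamma'}\sum_{a=1}^s\|\pi_a\|_1.
\]
Together with the first bound in \eqref{eq:oracle}, this proves \eqref{eq:weights}.

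\paragraph{Conclusion.} Let $F\in\FF_K(t)$, and take $V$ and $F^\circ$ as in \eqref{eq:grid}. Then $F^\circ\in\FF_U$ for every $V'$. Given the design, a block estimator has standard deviation at most $\fs|\alpha|$ and bias at most $\Phi(\alpha)+Cn^{-2}(1+\sqrt N|\alpha|)$. By \eqref{eq:weights} its mean absolute error is at most $C\bar\lambda$, so its error exceeds $4C\bar\lambda$ with probability at most $1/4$.

By Hoeffding's inequality, the error of the median exceeds $4C\bar\lambda$ with probability at most $e^{-B/8}\le n^{-r}/|\cG|$. A union bound in \eqref{eq:minmax} and the bound $|\hat F(t)-F(t)|\le2KL$ show that the risk is at most $4C\bar\lambda+2KL/n$.\qed

\subsection{Proof of Proposition~\ref{prop:known}}

For the upper bound we may assume $R^{2K-2}\le n$. Use $\hat T(\Psi_V)$ with $\lambda=\varphi(R^{2K-2}/n)$, where $V$ is a configuration for $\bTheta$. By \eqref{eq:oracle} and Lemma~\ref{lem:chain} for a single function, its risk is at most $C\lambda$.

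For the lower bound take $\lambda=c_1\varphi(R^{2K-2}/n)$. The functions $0$ and $G_{0,K-1}$ of Section~\ref{sec:proof-main} belong to the same class $\FF_{\bTheta}$, with $\bTheta$ admissible. Apply \eqref{eq:diff} and Lemma~\ref{lem:lower} with $N=1$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}

(a) Let $\phi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. For small $c>0$, the functions $c\phi(x_1)\phi(x_3)$ and $c\phi(x_2-5)\phi(x_3)$ have links in $\HH_2(\bbeta,L)$. They differ at the origin and agree on the open set
\[
 \{|x_3|>2\}\ \cup\ \{|x_1|>2,\ |x_2-5|>2\}\ \cup\ \{|x_1|<1,\ |x_2-5|<1\}.
\]
A line through the origin with direction $v$ meets the first part if $v_3\ne0$, the second if $v_1\neq0$, and the third otherwise. By compactness, all these lines still meet the set after it is intersected with a large open cube centred at the origin. This intersection is connected, since its vertical prisms join its two horizontal slabs.

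(b) Split $x$ into blocks $x^{(1)},\ldots,x^{(2K)}\in\RR^m$. Let $\phi$ be smooth and compactly supported, with $\phi(z)=|z|^2$ for $|z|\le1$. For small $c>0$, the functions $c\sum_{j\le K}\phi(x^{(j)})$ and $c\sum_{j>K}\{K^{-1}-\phi(x^{(j)})\}$ have links in $\HH_m(\bbeta,L)$. On the closed unit ball their difference is $c(|x|^2-1)$.\qed

%% =====================================================================
\section{Discussion}\label{sec:discussion}
%% =====================================================================

\paragraph{Unknown design.} Theorem~\ref{th:unknown} matches Theorem~\ref{th:main} at bounded distances. When $\gamma>1/2$ it matches up to a logarithm at all distances. For rougher links, its second term takes over once $R^{2K-1}$ exceeds about $n^{2\gamma^2}$. We have not determined the rate for an unknown design in that range.

\paragraph{Width and computation.} We have treated $K$ and $d$ as fixed, and our constants grow quickly with both. The estimators use $\bbeta$ and $L$, and they search a grid whose size is a high power of $n$. We do not know whether a practical fitting method extrapolates equally well.

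\paragraph{Depth.} The argument relies on additivity, and the conclusion fails for two hidden layers. Let $\Omega$ be a disc, and take two thin strips that pass through $\Omega$ and cross at a point $t\notin\overline\Omega$. Let $G_1$ and $G_2$ be ridge bumps with values in $[0,1]$ on these strips, of height $1$ and equal to $1/4$ at $t$. The function $4G_1G_2=(G_1+G_2)^2-(G_1-G_2)^2$ vanishes on $\Omega$ but not at $t$. Yet the input of every hidden unit at $t$ lies inside its range over $\Omega$. It would be interesting to know what condition should replace admissibility for deeper compositions.

%% =====================================================================
\end{document}
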